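# Self-Weighted Minimum Norm Quasi-Newton Updates Under Linear Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davidon-Fletcher-Powell update is the least change to a matrix in a norm weighted by the updated matrix itself. Schnabel showed that this description carries over to changes that must vanish on a subspace. We ask for which other linear restrictions it determines an update. Fix a step $s$ along which the restriction lets the curvature change. We prove that the self-weighted update is unique, for all positive definite data admitting a positive definite update, if and only if the permitted changes that annihilate $s$ form a staircase pattern in some basis. In that case the update has a rational formula. Otherwise it cannot be chosen continuously for all data, and no rational formula gives it on any open set of data. The staircase updates converge locally and superlinearly under the usual smoothness assumptions, provided the Hessians and the initial matrix obey the restriction.

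## 1. Introduction

A quasi-Newton method replaces a positive definite Hessian approximation $B$ by a symmetric matrix $\bar B$ with $\bar Bs=y$. Here $s$ is the latest step and $y$ the change in the gradient. The Davidon-Fletcher-Powell (DFP) update $\hat B$ minimizes

$$\|\bar B-B\|_W=\|W^{-1/2}(\bar B-B)W^{-1/2}\|_{Fr} \tag{1.1}$$

among such matrices when the weight $W$ is $\hat B$ itself (Dennis and Moré (1977)).

Motivated by the algorithm of Davidon (1975), Schnabel (1978) added the restriction that $\bar B-B$ vanish on a subspace $Z$. He showed that a projected DFP update is then the least change, again in its own norm. This description is circular, since the norm depends on the answer. The circle is harmless in his setting, because every feasible positive definite weight gives the same minimizer.

One may want to preserve other information in $B$, such as some of its entries, its trace, or its curvature along earlier steps. All of these are restrictions of the form

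$$\bar Bs=y,\qquad \bar B-B\in\mathcal L, \tag{1.2}$$

where $\mathcal L$ is a linear space of symmetric matrices. This raises the question: for which $\mathcal L$ does "the least change in its own norm" determine an update?

We answer it for every $\mathcal L$ and every $s$ such that

$$s^TXs\ne0\quad\text{for some }X\in\mathcal L. \tag{1.3}$$

For Schnabel's restriction, (1.3) is his hypothesis $s\notin Z$. When (1.3) fails, no update can alter $s^TBs$.

The answer depends only on $\mathcal L_s=\{X\in\mathcal L: Xs=0\}$. The update is unique for all data exactly when, in some basis, $\mathcal L_s$ consists of all symmetric matrices supported on a staircase in the upper left corner. Schnabel's restriction gives the square staircases, and these are the only ones for which the weight is immaterial.

Least change updates under general linear restrictions, with a given weight, were studied by Dennis and Schnabel (1979) and, for sparsity, by Toint (1981). Schnabel (1983) and Gower and Gondzio (2014) prescribe the action of $\bar B$ on a subspace. Fletcher (1991) derived the DFP update from the function $\ell_B$ of Section 2; see also Kanamori and Ohara (2010).

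The closest earlier work is in statistics, where our equations are the likelihood equations of a Gaussian model with linear covariance structure (Anderson (1973)). Models whose solution does not depend on the weight are governed by Jordan algebras (Seely (1971), Szatrowski (1980), Jensen (1988)). Nested regression models have explicit solutions (Anderson (1957), von Rosen (1989)), and we use their factorization of the likelihood to prove sufficiency. Particular models with several solutions were found by Drton and Richardson (2004) and by Sturmfels, Timme and Zwiernik (2020).

Our main contribution is the necessity of the staircase, for arbitrary $\mathcal L$. Its proof has less freedom than the statistical setting, where the data matrix is arbitrary. Here $B$ satisfies every condition except one quasi-Newton equation.

Section 2 collects the facts we need about the weighted norm and about staircases. Section 3 proves the classification. Section 4 gives examples and a local convergence theorem, and Section 5 summarizes the results.

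## 2. Mathematical Background

Let $S^n$ be the space of real symmetric matrices of order $n$, with inner product $\operatorname{tr}XY$. We write $W\succ0$ if $W$ is positive definite. For vectors put $a\vee b=ab^T+ba^T$. For subspaces, $U\vee V$ is the span of the $a\vee b$ with $a\in U$, $b\in V$.

*Definition* 2.1. Fix $\mathcal L\subset S^n$ and $s\neq0$. A matrix is *feasible* if it is symmetric and satisfies (1.2). The pair $(B,y)$ is *admissible* if $B\succ0$ and some feasible matrix is positive definite. A feasible $W\succ0$ is a *self-weighted update* if $\bar B=W$ minimizes (1.1) over all feasible $\bar B$, the weight $W$ being held fixed.

The feasible set is a translate of $\mathcal L_s$. Hence a feasible $W\succ0$ is self-weighted if and only if

$$\operatorname{tr}\big(W^{-1}(W-B)W^{-1}X\big)=0\quad\text{for all }X\in\mathcal L_s. \tag{2.1}$$

**LEMMA 2.2.** *Let $(B,y)$ be admissible, and put $\ell_B(W)=\log\det W+\operatorname{tr}BW^{-1}$. The self-weighted updates are the critical points of $\ell_B$ on the positive definite feasible matrices, and $\ell_B$ attains its minimum there. With $N=W^{-1}(W-B)W^{-1}$, the second derivative of $\ell_B$ at $W$ in the direction $X$ is*

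$$\operatorname{tr}(W^{-1}XW^{-1}X)-2\operatorname{tr}(NXW^{-1}X). \tag{2.2}$$

*Proof.* Differentiating once gives $\operatorname{tr}NX$, and differentiating again gives (2.2). Up to a constant, $\ell_B=\sum(\log\lambda_i+1/\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $B^{-1}W$. So its sublevel sets are compact. ∎

Everything above is invariant under a *congruence*, which replaces $B,W,\mathcal L,y,s$ by $GBG^T$, $GWG^T$, $G\mathcal LG^T$, $Gy$, $G^{-T}s$ for a nonsingular $G$. A congruence carries $\mathcal M^\perp$ to $G^{-T}\mathcal M^\perp G^{-1}$.

*Definition* 2.3. A subspace $\mathcal M\subset S^k$ is a *staircase* if

$$\mathcal M=\operatorname{span}\{v_i\vee v_j:(i,j)\in D\}$$

for a basis $v_1,\dots,v_k$ and a symmetric set $D$ that contains, with $(i,j)$, all $(i',j')$ such that $i'\le i$ and $j'\le j$.

For any $\mathcal M\subset S^k$ and subspace $U\subset R^k$, the *slice* of $\mathcal M$ on $U$ consists of the members with range in $U$, written in a basis of $U$. The *quotient* of $\mathcal M$ by $U$ consists of the restrictions of the forms $x^TXx$, $X\in\mathcal M$, to $U^\perp$. A slice or quotient is *proper* if its order is less than $k$. Finally, put $R(\mathcal M)=\{p:pp^T\in\mathcal M\}$.

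Staircases are known in algebra as the Borel-fixed spaces of quadratic forms. If $U$ is spanned by leading coordinate vectors, the slice is $\{X_{11}:X_{11}\oplus0\in\mathcal M\}$ and the quotient is $\{X_{22}:X\in\mathcal M\}$. Thus orthogonal complementation exchanges slices and quotients. A member has image zero in the quotient exactly when it lies in $U\vee R^k$.

**LEMMA 2.4.** *Let $\mathcal M\subset S^k$ be a staircase and $R=R(\mathcal M)$.*

(i) *$\mathcal M^\perp$ and all slices of $\mathcal M$ are staircases.*

(ii) *$R$ is a subspace, $R\vee R\subset\mathcal M$, and $R(\mathcal M^\perp)=R^\perp$. Moreover $\mathcal M$ is spanned by members $p\vee q$ with $p\in R$.*

(iii) *If $p\vee q$ and $p'\vee q'$ lie in $\mathcal M$, then so does $p\vee q'$ or $p'\vee q$.*

*Conversely:*

(iv) *A space $\mathcal M$ is a staircase if all its members have range in $U$ and its slice on $U$ is a staircase. It is also a staircase if $p\vee R^k\subset\mathcal M$ for some $p\ne0$ and its quotient by $p$ is a staircase.*

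*Proof.* The space $\mathcal M^\perp$ is the staircase of the complement of $D$ in the dual basis, taken in reverse order.

For $p\ne0$ let $i(p)$ be the index of the last nonzero coordinate of $p$ in the basis $v_i$. Expanding $p\vee q$ shows that $p\vee q\in\mathcal M$ if and only if $(i(p),i(q))\in D$. This gives (ii) and (iii).

It also shows that $v_i$ may be replaced by any vector of index $i$. We may therefore assume that a given subspace $U$ is spanned by some of the $v_i$, and the slice on $U$ is then visibly a staircase.

For (iv), extend the basis of $U$ by appending vectors in the first case, and place $p$ first in the second. ∎

## 3. Self-Weighted Restricted Updates

We begin by recalling Schnabel's result. Lemma 3.2 then shows that staircases give a unique update. For the converse, Lemma 3.4 shows that uniqueness forces $\mathcal L_s$ to pass a test involving rank-one matrices, and Lemmas 3.5 and 3.6 show that only staircases pass it. Theorem 3.7 is the classification, and Theorem 3.8 identifies the place of Schnabel's restriction within it.

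**THEOREM 3.1** (Schnabel (1978)). *Let $\mathcal L=\{X:Xz=0\ \forall z\in Z\}$ and $s\notin Z$. Let $(B,y)$ be admissible with $y\ne Bs$, and let $P$ project orthogonally to $BZ$ in the metric $B^{-1}$. Then the DFP update formed from $P^Ts$ and $Py$ is positive definite, and it minimizes (1.1) over the feasible set for every feasible weight $W\succ0$.*

For other staircases the weight matters, but the circular equation (2.1) can still be solved, one row at a time.

**LEMMA 3.2.** *Let $\mathcal M\subset S^k$ be a staircase and $B,W_0\succ0$. Then $\ell_B$ has exactly one critical point among the positive definite members of $W_0+\mathcal M$. It is a continuous rational function of $B$ and the coset $W_0+\mathcal M$.*

*Proof.* We use induction on $k$, the case $k=0$ being empty. By a congruence let $v_i=e_i$, so that the entries in $D$ are free and the others are prescribed.

If $(1,k)\notin D$, the last column $(w^T,\omega)^T$ is prescribed. Write

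$$W=\begin{pmatrix}C+ww^T/\omega&w\\ w^T&\omega\end{pmatrix},\qquad J=\begin{pmatrix}I\\-w^T/\omega\end{pmatrix}.$$

Then $C$ ranges over the positive definite part of a translate of a staircase of order $k-1$. Since $W^{-1}=JC^{-1}J^T+e_ke_k^T/\omega$, we have $\ell_B(W)=\ell_{J^TBJ}(C)+\text{const}$, and induction applies.

If $(1,k)\in D$, the first column is free. Write

$$W=\begin{pmatrix}\tau+c^TCc&c^TC\\ Cc&C\end{pmatrix},\qquad B=\begin{pmatrix}\beta&b^T\\ b&B'\end{pmatrix}.$$

The variables $\tau>0$, $c$, $C$ are independent smooth coordinates, and $C$ ranges over a set of the same kind as before. Now

$$\ell_B(W)=\ell_{B'}(C)+\log\tau+(\beta-2c^Tb+c^TB'c)/\tau .$$

So $W$ is critical exactly when $c=B'^{-1}b$, $\tau=\beta-b^Tc$, and $C$ is critical for $\ell_{B'}$.

In both cases we divide only by positive numbers and invert only positive definite matrices. ∎

We turn to the converse. If there is only one self-weighted update, it minimizes $\ell_B$. So uniqueness for all admissible pairs implies:

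(H) *For every admissible pair and every self-weighted update, (2.2) is nonnegative on $\mathcal L_s$.*

*Definition* 3.3. Let $\pi$ be the orthogonal projector of $S^k$ onto $\mathcal M^\perp$. Consider the condition

$$2\operatorname{tr}NX^2\le\operatorname{tr}X^2\quad\text{for all }X\in\mathcal M\text{ and all }N=\pm\pi(uu^T)\prec I. \tag{3.1}$$

We say that $\mathcal M$ *passes the rank-one test* if every space congruent to $\mathcal M$ satisfies (3.1).

By scaling and continuity, (3.1) extends to every $N\preceq I$ that is a limit of matrices $\pm\pi(uu^T)$.

**LEMMA 3.4.** *Assume (1.3) and (H). Then the slice $\mathcal M$ of $\mathcal L$ on $s^\perp$ passes the rank-one test.*

*Proof.* By a congruence let $s=e_n$, so that $\mathcal L_s=\mathcal M\oplus0$. Congruences $G_1\oplus1$ preserve $s$ and produce every space congruent to $\mathcal M$. It therefore suffices to verify (3.1) for $\mathcal M$.

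Let $N=\pm\pi(uu^T)\prec I$. By (1.3), $\mathcal L$ contains a matrix $\begin{pmatrix}Y_1&b\\ b^T&1\end{pmatrix}$. Apply the congruence

$$G=\begin{pmatrix}I&u/\epsilon\\0&1\end{pmatrix},$$

which changes neither $s$ nor $\mathcal L_s$. After multiplication by $\pm\epsilon^2$, the transformed matrix has leading block $\pm(uu^T+\epsilon\,u\vee b+\epsilon^2Y_1)$. Subtracting a member of $\mathcal L_s$, we obtain $Y\in G\mathcal LG^T$ whose leading block $N_\epsilon$ lies in $\mathcal M^\perp$ and tends to $N$ as $\epsilon\to0$.

Take $\epsilon$ so small that $N_\epsilon\prec I$, and put

$$W=I\oplus\omega,\qquad B=W-Y,\qquad y=We_n. \tag{3.2}$$

For large $\omega$ we have $B\succ0$. The matrix $W$ is feasible for the transformed problem, and it satisfies (2.1) because $N_\epsilon\in\mathcal M^\perp$. In the direction $X\oplus0$, (2.2) equals $\operatorname{tr}X^2-2\operatorname{tr}N_\epsilon X^2$. Apply (H) and let $\epsilon\to0$. ∎

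**LEMMA 3.5.** *Limits, slices and quotients of spaces that pass the rank-one test also pass it. A space $\mathcal M$ that passes has no $X\in\mathcal M$ and $N\in\mathcal M^\perp$ of the following forms.*

(A) *Order 2: $X=\operatorname{diag}(1,\frac14)$ and $N=\operatorname{diag}(1,-4)$; or $X=\operatorname{diag}(1,-1)$ and $N=I$.*

(B) *Order 3: $X=2e_2e_2^T+e_1\vee e_3$ and $N=e_2e_2^T-e_1\vee e_3$.*

(C) *Order 4, with $e_1e_1^T,e_2e_2^T\in\mathcal M$: $X=e_1\vee e_3+e_2\vee e_4$ and $N=e_1\vee e_3-e_2\vee e_4$.*

*Proof.* Convergence of subspaces means convergence of their projectors. It is preserved by any fixed congruence, and (3.1) passes to the limit.

Next apply the congruence $I\oplus tI$, which multiplies the blocks $X_{11},X_{12},X_{22}$ by $1,t,t^2$. Choose a basis of the members of $\mathcal M$ supported in the leading block. Extend it to a basis of the members with $X_{22}=0$, and then to one of $\mathcal M$. Dividing the three groups by $1,t,t^2$, we see that as $t\to\infty$ the spaces tend to the orthogonal sum of the slice, a space of off-diagonal blocks, and the quotient. Taking $u$ and $X$ in one diagonal block gives (3.1) for the slice and for the quotient. Block diagonal congruences of $\mathcal M$ give it for their congruent images.

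In each of (A), (B), (C) we have $N\preceq I$. In (A) and (B), adding a multiple of $X$ to $N$ gives a matrix $uu^T$, so $N=\pi(uu^T)$. The two sides of (3.1) are $\frac32$ and $\frac{17}{16}$, then $4$ and $2$, then $8$ and $6$. So (3.1) fails in each case.

In (C), take $u=e_1/\epsilon+\epsilon e_3$. Then $\pi(uu^T)\to\pi(e_1\vee e_3)=N/2$, so (3.1) applies to $N$. For the member $X+e_1e_1^T-e_2e_2^T$ its two sides are $8$ and $6$, and it fails again. ∎

**LEMMA 3.6.** *A space $\mathcal M\subset S^k$ that passes the rank-one test is a staircase.*

*Proof.* We use induction on $k$. Every space of order at most one is a staircase. If a space of order two is not a staircase, then it or its complement is spanned by a nonsingular matrix. A congruence then produces one of the pairs (A).

Let $k\ge3$ and suppose that $\mathcal M$ is not a staircase. By Lemma 3.5 and induction, all its proper slices and quotients are staircases. By Lemma 2.4(iv):

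(∗) The ranges of the members of $\mathcal M$ span $R^k$, and no $p\neq0$ satisfies $p\vee R^k\subset\mathcal M$.

By Lemma 2.4(i), these statements also hold for $\mathcal M^\perp$. When we argue "dually" below, we use only these statements.

Put $R=R(\mathcal M)$ and $Z=R(\mathcal M^\perp)$. Any two vectors lie in a proper subspace, so Lemma 2.4(ii) shows that $R$ is a subspace with $R\vee R\subset\mathcal M$. Dually $Z$ is a subspace with $Z\vee Z\subset\mathcal M^\perp$, and clearly $Z\perp R$. A singular member of $\mathcal M$ lies in a proper slice, so it is a sum of members $p\vee q$ with $p\in R$.

*Step 1: $R\ne0$, and dually $Z\ne0$.* Otherwise every nonzero member of $\mathcal M$ is nonsingular. The quotient by a vector lowers ranks by at most two, so it is a nonzero staircase and contains a matrix of rank one. Hence $\mathcal M$ has a nonzero member of rank at most three, and $k=3$.

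A real binary cubic form has a nontrivial zero, so $\mathcal M$ is spanned by a single $X$. Choose $q$ with $q^TX^{-1}q\ne0$. The quotient by $q$ is spanned by a nonsingular matrix of order two, and so is not a staircase. This is a contradiction.

*Step 2: $k\le4$.* Suppose $k\ge5$. The quotient by a vector is spanned by matrices of rank at most two. So $\mathcal M$ is spanned by members of rank at most four. These are singular, so $\mathcal M$ is spanned by members $p\vee q$ with $p\in R$.

For $0\ne p\in R$ let $V(p)=\{q:p\vee q\in\mathcal M\}$. Any four vectors lie in a proper subspace, so Lemma 2.4(iii) shows that the spaces $V(p)$ are totally ordered by inclusion. The largest one contains $R$, and hence the range of every member. Whether or not it equals $R^k$, this contradicts (∗).

*Step 3: the case $Z=R^\perp$.* If $\dim R=1$, then $\mathcal M=p\vee V(p)$, contrary to (∗). Dually $\dim Z\neq1$. So $k=4$, and in suitable coordinates

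$$\mathcal M=\left\{\begin{pmatrix}*&C\\ C^T&0\end{pmatrix}:C\in\mathcal V\right\},\qquad \mathcal M^\perp=\left\{\begin{pmatrix}0&K\\ K^T&*\end{pmatrix}:K\in\mathcal V^\perp\right\},$$

where $\mathcal V$ is a space of $2\times2$ matrices and $*$ is any symmetric block.

If $\det$ vanished on $\mathcal V$, the members of $\mathcal V$ would have a common row direction or a common column direction, contrary to (∗). Dually, $\det$ does not vanish on $\mathcal V^\perp$.

We claim that $\det C\,\det K<0$ for some $C\in\mathcal V$, $K\in\mathcal V^\perp$. If not, $\det$ is semidefinite, with the same sign, on both spaces. Let $\operatorname{cof}K$ be the matrix of cofactors. Since

$$\det(C+\operatorname{cof}K)=\det C+\det K+\operatorname{tr}C^TK,$$

the form $\det$ is semidefinite on $\mathcal V+\operatorname{cof}\mathcal V^\perp$. It has signature $(2,2)$, so this sum has dimension at most two. The dimensions of the summands add to four, so $\mathcal V=\operatorname{cof}\mathcal V^\perp$. But then $2\det C=\operatorname{tr}(C^T\operatorname{cof}C)=0$ on $\mathcal V$. This contradiction proves the claim.

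For such $C$ and $K$, the matrix $CK^T$ has trace zero and negative determinant. A block diagonal congruence therefore makes $C=I$ and $K$ a multiple of $\operatorname{diag}(1,-1)$. This is the excluded form (C).

*Step 4: the case $Z\ne R^\perp$.* Let $d=\dim R$ and $d'=\dim Z$, so that $d+d'\le k-1$. Take $m\in Z^\perp\setminus R$. The quotient of $\mathcal M$ by $R$ is a staircase. Its complement is the slice of $\mathcal M^\perp$ on $R^\perp$, whose space $R(\cdot)$ is $Z$. By Lemma 2.4(ii), the quotient contains the image of $mm^T$. So $\mathcal M$ has a member

$$X\in mm^T+R\vee R^k .$$

Since $X\notin R\vee R^k$, it is nonsingular, and hence $k\le2d+1$. Dually $k\le2d'+1$. It follows that $k=2d+1$, so $k=3$ and $d=d'=1$.

Now $X=mm^T+p\vee c$, where $p$ spans $R$ and $p,m,c$ form a basis. Take this basis as $e_1,e_2,e_3$. Then $X=e_2e_2^T+e_1\vee e_3$, and $Z$ is spanned by $e_3$. Dually, $\mathcal M^\perp$ contains a matrix $N=e_2e_2^T+e_3\vee c'$. From $\operatorname{tr}XN=0$ we get $c'_1=-\frac12$.

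Apply the congruence $\operatorname{diag}(1/t,\sqrt2,t)$ and let $t\to\infty$ along a sequence for which the spaces converge. The limit passes the test. It contains $2e_2e_2^T+e_1\vee e_3$ and is orthogonal to $e_2e_2^T-e_1\vee e_3$. This is the excluded form (B), and the proof is complete. ∎

We can now state the classification. The admissible pairs form an open subset $\mathcal D$ of the linear space $\{(B,y):y-Bs\in\mathcal Ls\}$, where $\mathcal Ls=\{Xs:X\in\mathcal L\}$.

**THEOREM 3.7.** *Let $\mathcal L\subset S^n$ be a linear space and let $s$ satisfy (1.3). The following are equivalent.*

(a) *Every admissible pair has exactly one self-weighted update.*

(b) *A self-weighted update can be chosen continuously on $\mathcal D$.*

(c) *On some nonempty open subset of $\mathcal D$, a rational function of $(B,y)$ gives a self-weighted update.*

(d) *$\mathcal L_s$ is a staircase.*

*If these conditions fail, there is a nonempty open set of admissible pairs that have more than one self-weighted update. Condition (d) implies (a), (b) and (c) even without (1.3).*

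*Proof.* The feasible set is a coset of $\mathcal L_s$ that depends linearly on $(B,y)$. So (d) implies (a), (b) and (c) by Lemma 3.2. Lemmas 3.4, 3.6 and 2.4(iv) show that (H) implies (d), and we have seen that (a) implies (H). It remains to derive (a) from (b) and (H) from (c), and to prove the claim about an open set.

Use $B$ and $r=y-Bs$ as coordinates on $\mathcal D$. For $W\succ0$ and $r\in\mathcal Ls$, let $\Delta(W,r)$ be the member of $\mathcal L$ of least $\|\cdot\|_W$ norm with $\Delta s=r$. It is linear in $r$ and analytic in $W$. Put

$$\mathcal C=\{(W,r):W\succ0,\ W-\Delta(W,r)\succ0\},\qquad \Pi(W,r)=(W-\Delta(W,r),\,r).$$

The set $\mathcal C$ is open and has the same dimension as $\mathcal D$. It is connected, since $r$ can be shrunk to zero. The map $\Pi:\mathcal C\to\mathcal D$ is analytic, and the preimages of a pair are its self-weighted updates.

Under (b) there is a continuous $\sigma:\mathcal D\to\mathcal C$ with $\Pi\sigma=\mathrm{id}$. Its image is open by invariance of domain. The image is also closed, being the fixed point set of $\sigma\Pi$. So it is all of $\mathcal C$, which is (a).

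Under (c), write the rational function as $F/q$, with $F$ a matrix polynomial and $q$ a scalar polynomial. By invariance of domain, the identity

$$q(\Pi(W,r))\,W=F(\Pi(W,r))$$

holds on a nonempty open subset of $\mathcal C$. By analyticity it holds on all of $\mathcal C$. So every pair with $q\ne0$ has just one self-weighted update, which minimizes $\ell_B$. Thus (2.2) is nonnegative on $\mathcal L_s$ wherever $q\circ\Pi\ne0$. That set is dense in $\mathcal C$, so (H) follows.

Finally, if (H) fails, it fails on an open subset of $\mathcal C$. The Jacobian determinant of $\Pi$ is analytic and equals one at $r=0$, so it is nonzero on a dense set. Hence an open set of pairs has a self-weighted update that does not minimize $\ell_B$. The minimizer is a second one. ∎

Theorem 3.1 asserts more than uniqueness, since it allows any feasible weight. That stronger property singles out the square staircases.

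**THEOREM 3.8.** *Let $s$ satisfy (1.3). The following are equivalent.*

(a) *For every admissible pair, all feasible weights $W\succ0$ give the same minimizer of (1.1).*

(b) *$\mathcal L_s=\{X\in S^n:Xz=0\ \forall z\in Z'\}$ for some subspace $Z'$.*

*Proof.* The minimizer $\bar B$ for the weight $W$ is characterized by $\bar B-B\in W\mathcal L_s^\perp W$. Under (b) this space is $(WZ')\vee R^n$, which is the same for all feasible $W$. This proves (a).

Assume (a), and use the data (3.2). The matrix $W$ is the minimizer for the weight $W$, and hence also for the weight $W+t(X\oplus0)$, where $X\in\mathcal M$ and $t$ is small. Therefore $\operatorname{tr}\big(N_\epsilon X(I+tX)^{-2}\big)=0$. Differentiating at $t=0$ and letting $\epsilon\to0$ gives $\operatorname{tr}(\pi(uu^T)X^2)=0$ for all small $u$. Thus $X^2\in\mathcal M$.

The same holds after any congruence. So $XQX\in\mathcal M$ for all $Q\succ0$, and by linearity for all symmetric $Q$. Apply this to the sum of the squares of a basis of $\mathcal M$. We get $\mathcal M=U\vee U$, where $U$ is the span of all the ranges, and (b) follows. ∎

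## 4. Examples and Local Convergence

By Lemma 2.4(i), a staircase $\mathcal L$ gives a unique update for every step. The simplest case beyond Theorem 3.1 preserves the curvature $z^TBz$ on a subspace, rather than the vectors $Bz$. It combines the quasi-Newton equation with conditions of the weak secant type of Dennis and Wolkowicz (1993).

**COROLLARY 4.1.** *Let $Z$ be an $n\times m$ matrix of rank $m$ whose range does not contain $s$. Let $\mathcal L=\{X:Z^TXZ=0\}$ and $B\succ0$. Then $(B,y)$ is admissible if and only if*

$$s^Ty>y^TZ(Z^TBZ)^{-1}Z^Ty. \tag{4.1}$$

*In that case put $Q=I-sy^T/s^Ty$, and let $B_D=Q^TBQ+yy^T/s^Ty$ be the DFP update. The unique self-weighted update is*

$$\hat B=B_D+UZ^T(B-B_D)ZU^T,\qquad U=Q^TBQZ\,(Z^TQ^TBQZ)^{-1},$$

*and $\hat B-B$ has rank at most four.*

*Proof.* The space $\mathcal L$ is a staircase in any basis that begins with a basis of the null space of $Z^T$. The update conditions prescribe $[Z,s]^T\bar B[Z,s]$, and this matrix is positive definite exactly when (4.1) holds.

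Assume (4.1). Put $T=Z^TQ^TBQZ$ and $K=Z^TBZ-Z^Tyy^TZ/s^Ty$, both of which are positive definite. Then

$$\hat B=yy^T/s^Ty+(Q^TBQ-UTU^T)+UKU^T .$$

The three terms are positive semidefinite. A common null vector $x$ has $y^Tx=0$ and $U^Tx=0$, hence $x^TBx=0$. So $\hat B\succ0$.

From $U^Ts=0$ and $U^TZ=I$ we see that $\hat B$ is feasible. Also $\hat B^{-1}y=s$ and $\hat B^{-1}U=QZK^{-1}$, while $B_D-B\in y\vee R^n$. So $\hat B^{-1}(\hat B-B)\hat B^{-1}$ is a member of $s\vee R^n$ plus a matrix $QZ\Lambda Z^TQ^T$ with $\Lambda$ symmetric. Both are orthogonal to $\mathcal L_s$, which proves (2.1).

The rank bound holds because $B-B_D$ has rank at most two. ∎

Schnabel's update exists only if $Z^T(y-Bs)=0$, which past steps generally violate when the function is not quadratic. Corollary 4.1 needs no such condition, and when it does hold, (4.1) is his condition $s^TPy>0$. The price is that only the curvatures along past steps are kept, not their quasi-Newton equations.

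Holding chosen off-diagonal entries fixed behaves quite differently.

**COROLLARY 4.2.** *Let $\mathcal L$ allow changes on the diagonal and in the positions given by the edges of a graph. Let $s$ have no zero component. Then the self-weighted update is unique for all admissible pairs if and only if the nonisolated vertices form a single clique.*

*Proof.* Each edge $ij$ gives a vector $s_je_i-s_ie_j$ in $R(\mathcal L_s)$. If $\mathcal L_s$ is a staircase, Lemma 2.4(ii) puts the product $\vee$ of any two of these vectors in $\mathcal L$. Hence any two nonisolated vertices are adjacent. Conversely, for a single clique, $\mathcal L_s=U\vee U$, where $U$ consists of the vectors supported on the clique and orthogonal to $s$. Apply Theorem 3.7. ∎

In this corollary $B$ need not be sparse, but the ambiguity also occurs when it is. Let $\mathcal L$ be the tridiagonal matrices of order three, $s=(1,1,1)^T$, $y=16(1,-1,1)^T$, and

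$$B=\begin{pmatrix}165&-80&0\\-80&79&-80\\0&-80&165\end{pmatrix},\qquad W_a=\begin{pmatrix}a+16&-a&0\\-a&2a-16&-a\\0&-a&a+16\end{pmatrix}.$$

Here $B\succ0$. The $W_a$ with $a>16$ are the positive definite feasible matrices that are invariant under reversal of the coordinates. The problem has this symmetry, so a critical point along this line is critical on the whole feasible set. In the basis $s$, $(1,0,-1)^T$, $(1,2,1)^T$ the form $W_a$ is diagonal, and we find

$$\ell_B(W_a)=\log(a+16)+\frac{165}{a+16}+\log(a-16)+\frac3{a-16}+\text{const}.$$

The derivative vanishes at $a=24$, $28$ and $32$. So each of $W_{24}$, $W_{28}$, $W_{32}$ is the least change to $B$ in its own norm.

It remains to see that the new updates give convergent methods. The usual argument for DFP takes the average Hessian as the weight, and Theorem 3.8 shows that this is not available in general. We use instead the potential function of Byrd and Nocedal (1989).

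**THEOREM 4.3.** *Let $\nabla f(x_*)=0$ and $A=\nabla^2f(x_*)\succ0$. Suppose that near $x_*$ the Hessian is Lipschitz continuous and $\nabla^2f(x)-A\in\mathcal L$. Let*

$$x_{k+1}=x_k-B_k^{-1}\nabla f(x_k),$$

*where $B_{k+1}$ is a self-weighted update of $B_k$ that minimizes $\ell_{B_k}$. (If $\mathcal L$ is a staircase, this is the update of Lemma 3.2.) If $B_0-A\in\mathcal L$ and $(x_0,B_0)$ is close enough to $(x_*,A)$, then the iteration is well defined, and it either reaches $x_*$ or converges to it Q-superlinearly.*

*Proof.* Put $\psi(U,V)=\operatorname{tr}UV^{-1}-\log\det UV^{-1}-n$. Near $(A,A)$ it is bounded above and below by positive multiples of $\|U-V\|^2$. Let $\eta_k=\|x_k-x_*\|$.

Suppose that $0<\eta_k\le\delta$, $\|B_k-A\|\le\delta$ and $B_k-A\in\mathcal L$, with $\delta$ small. Then $\eta_{k+1}\le\eta_k/2$. The average Hessian $A_k$ along $s_k$ is feasible and equals $A+O(\eta_k)$, so the update exists. Write $W=B_{k+1}$ and $\Delta_k=W-B_k$. Minimality gives $\psi(B_k,W)\le\psi(B_k,A_k)=O(\delta^2)$, and hence $W=A+O(\delta)$.

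Now

$$\psi(A_k,B_k)-\psi(A_k,W)=\psi(W,B_k)+\operatorname{tr}\big((B_k^{-1}-W^{-1})(A_k-W)\big),$$

$$B_k^{-1}-W^{-1}=W^{-1}\Delta_kW^{-1}+W^{-1}\Delta_kB_k^{-1}\Delta_kW^{-1}.$$

By (2.1), the matrix $W^{-1}\Delta_kW^{-1}$ is orthogonal to $A_k-W$. So the trace is $O(\delta\|\Delta_k\|^2)$. Replacing $A_k$ by $A$, we obtain constants $c,c'>0$ such that

$$\psi(A,B_{k+1})\le\psi(A,B_k)-c\|\Delta_k\|^2+c'\eta_k .$$

By induction $\psi(A,B_k)\le\psi(A,B_0)+2c'\eta_0$. So our suppositions persist if the starting errors are small enough, and $\sum\|\Delta_k\|^2<\infty$. Consequently

$$(B_k-A)s_k=(A_k-A)s_k-\Delta_ks_k=o(\|s_k\|).$$

This is the condition of Dennis and Moré (1974) for Q-superlinear convergence. ∎

## 5. Summary and Conclusions

We have asked how far the description of the DFP update as the least change in its own norm can be extended by linear restrictions. A self-weighted update exists whenever a positive definite update does. For a step satisfying (1.3) there are three cases, according to the space $\mathcal L_s$.

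1. If $\mathcal L_s$ is a square staircase, as for Schnabel's restriction, the update is unique and any feasible weight produces it.
2. If $\mathcal L_s$ is any other staircase, the weight matters for some data, but the update is still unique and rational.
3. In all remaining cases the update is ambiguous on an open set of data, and no rational formula gives it.

The third case includes the tridiagonal restriction, for $n\ge3$ and steps without zero components. Theorem 4.3 shows that minimizing $\ell_B$ still gives a locally convergent method there, though it requires a nonlinear solve.

Exchanging $B,s,y$ with $B^{-1},y,s$ gives the same classification for updates of BFGS type under restrictions that are linear in the inverse. If instead the restriction is linear in $B$ while the change is measured in $B^{-1}$, the first-order conditions are those of the strictly convex problem of Fletcher (1995), and this ambiguity does not arise.

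Some hypothesis like (1.3) is needed for the converse. If $\mathcal L$ is spanned by one matrix of rank two that annihilates $s$, then $\mathcal L_s$ is not a staircase, yet (2.1) leaves $W=B$ as the only update. We have not classified the steps for which (1.3) fails.
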